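# The Limits of Symmetric Inapproximability: Two-Prover Games and Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far apart the optimal values of two instances can be when counting logic with $k$ variables cannot tell them apart. For two-prover games on $n$ vertices with a fixed label set of size $q$, we locate a transition near soundness $q^{-1/2}$. Satisfiable games are separated from games of value below $1/(16\sqrt q)$ by $O(\sqrt{n\log n})$ variables. When $q\ge16$ is a power of two, separating them from games of value below $8\sqrt{(\log_2 q)/q}$ takes $\Omega(n)$ variables. The upper bound has an algorithmic counterpart: for fixed $q$, satisfiable games with $N$ constraints can be distinguished from games of value below $1/(64\sqrt q)$ in time $\exp(N^{1-\Omega(1/\log q)})$.

We also show that, for a fixed set density and a small enough error parameter, $O(\log n)$ variables separate the two cases of the Small-Set Expansion Hypothesis. Hence no interpretation in fixed point logic with counting reduces 3SAT to that problem. Both upper bounds on the number of variables are non-uniform.

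# 1 Introduction

Much of the theory of inapproximability comes down to the question, "How different can the optimal values of two instances be, if a given kind of algorithm cannot tell the instances apart?" For algorithms definable in *fixed point logic with counting (FPC)*, the question can be attacked without complexity assumptions. One builds two instances with very different values that satisfy the same sentences of $C^k$, the counting logic with $k$ variables. The larger $k$ is, the larger the class of symmetric algorithms that is ruled out.

In this paper we approach the question from the other side. We let $k$ grow with the size of the instances, and ask how large a gap *any* such pair can have.

Atserias and Dawar [2] began the study of these pairs. They obtain optimal gaps for 3XOR and 3SAT with $k$ linear in the instance size. Tucker-Foltz [20, 21] rules out every constant approximation ratio for Unique Games, by placing random affine subspaces on the edges of a graph of high girth. His instances can be told apart by Gaussian elimination, and he suggests that logical lower bounds might therefore run ahead of NP-hardness. Dawar and Molnár [8] bear this out for 2-to-2 games with perfect completeness.

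A proof of the Unique Games Conjecture has since been announced [15], which leaves two natural targets. One is the Small-Set Expansion Hypothesis of Raghavendra and Steurer [16], which implies that conjecture. The other is a linear lower bound for two-prover games with soundness $q^{-1+o(1)}$, where NP-hardness is known [13]. We show that the method can give at most a logarithmic bound for the first, and that the second is false.

In Section 3 we prove that $\delta^{-1}\ln n+3$ variables determine the expansion of sets of density $\delta$ in a regular graph, up to a square root in the expansion and a constant factor in the density (Theorem 3.3.2). The bounds suggested by known algorithms [1] are polynomial in $n$. It follows that no chain of FPC-definable reductions starting at 3SAT can prove the Small-Set Expansion Hypothesis, whether or not it passes through Unique Games (Corollary 3.3.3).

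In Section 4 we find where two-prover games stop needing linearly many variables. With perfect completeness and a fixed label set of size $q$, the number of variables falls from $\Omega(n)$ to $O(\sqrt{n\log n})$ at soundness $q^{-1/2}$, up to a factor $O(\sqrt{\log q})$. For $d$-to-$d$ games on a large enough label set, the fall occurs between soundness $2/d$ and $1/(8d)$ (Theorems 4.2.2 and 4.4.3; the lower bounds take $q\ge16$ and $d\ge4$ to be powers of two). The lower bounds use Tucker-Foltz's construction, which is thus close to optimal among all constructions that defeat linearly many variables.

The same rounding argument gives a subexponential algorithm for *arbitrary* two-prover games on a fixed label set, with constant completeness and soundness a small constant times $q^{-1/2}$ (Theorem 4.3.3). Such algorithms were known for unique games [1], and for $d$-to-1 games with soundness $d^{-O(1)}$ [19]. Chan [7] proves NP-hardness with soundness $O(\log q/\sqrt q)$, and Minzer and Zheng [13] improve the exponent from $1/2$ to nearly $1$. Our algorithm shows that no improvement of the exponent $1/2$ can come from a reduction of almost linear size, unless 3SAT can be solved in time $\exp(n^{1-\Omega(1)})$.

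# 2 Preliminaries

We assume familiarity with linear algebra and first order logic. Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $x_+=\max(x,0)$.

## 2.1 Games and small-set expansion

A *two-prover game*, or simply a *game*, on the label set $[q]$ consists of a set $V$ of vertices and a nonempty set of constraints $e=(u,v,R)$, where $u\ne v$ and $R\subseteq[q]^2$. A labelling $X:V\to[q]$ satisfies $e$ if $(X_u,X_v)\in R$. The *value*, written $\mathrm{val}$, is the largest fraction of constraints satisfied by one labelling. We write $\mathbb E_e$ for the average over constraints.

A game is *$d$-to-$d$* if, in every constraint, each label of either endpoint is compatible with at most $d$ labels of the other. Unique games have $d=1$. The problem $\mathsf{Gap}_{c,s}$ asks us to distinguish games of value at least $c$ from games of value less than $s$.

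Let $G$ be a simple regular graph of positive degree, and let $A$ be its adjacency matrix divided by the degree. For a nonempty set $S$ of vertices and a real function $f$, put
$$\partial(S)=\sum_{u\in S,\,v\notin S}A(u,v),\qquad \Phi(S)=\frac{\partial(S)}{|S|},$$
$$\mathcal E(f)=f^\top(I-A)f=\tfrac12\sum_{u,v}A(u,v)(f(u)-f(v))^2.$$
The problem $\mathsf{SSE}_{\varepsilon,\delta}$ concerns regular graphs on $n$ vertices, with $\delta n$ an integer. In a yes-instance, some set of $\delta n$ vertices has $\Phi\le\varepsilon$. In a no-instance, every such set has $\Phi\ge1-\varepsilon$. The *Small-Set Expansion Hypothesis* [16] says that for every $\varepsilon>0$ there is a $\delta>0$ making this problem NP-hard.

## 2.2 Background on logic

We encode a game as a structure on $V$ with one binary relation for each $R\subseteq[q]^2$. We write $\mathbb A\equiv_{C^k}\mathbb B$ if two structures satisfy the same sentences of first order logic with counting quantifiers and $k$ variables.

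By Hella's theorem [10], this holds exactly when Duplicator wins the *$k$-pebble bijective game*. In each round Spoiler lifts a pair of pebbles, Duplicator names a bijection between the universes, and Spoiler puts the pair on an element and its image. Duplicator wins if the pebbles always define a partial isomorphism. In a winning position, the pebbled tuples satisfy the same $C^k$ formulas.

We say that *$k(n)$ variables separate* a gap problem if no yes-instance with $n$ elements is $C^{k(n)}$-equivalent to a no-instance. This is the notion of counting width used in [2, 9]. It is non-uniform: it does not by itself supply an algorithm.

To *mark* an element is to add a unary relation that holds of that element alone. Suppose that $\mathbb A\equiv_{C^k}\mathbb B$ and we mark $t$ elements of $\mathbb A$. Spoiler may pebble them and never move those pebbles again. So we can mark $t$ elements of $\mathbb B$ in such a way that the marked structures are $C^{k-t}$-equivalent.

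The *colour* of a pair $(u,v)$ is the set of $C^3$ formulas $\phi(x,y)$ that it satisfies. Two elements $u,v$ lie in the same *class* if $(u,u)$ and $(v,v)$ have the same colour. We use three standard facts (see [6]).

1. The colour of $(u,v)$ determines whether $u=v$, the relations between $u$ and $v$, their classes, and the colour of $(v,u)$.
2. For any colours $i$ and $j$, the number of $w$ such that $(u,w)$ has colour $i$ and $(w,v)$ has colour $j$ depends only on the colour of $(u,v)$. In particular, each colour is a biregular relation between two classes.
3. Structures that are $C^3$-equivalent have the same colours, with the same multiplicities and the same numbers in (2).

A matrix indexed by $V\times[q]$ is *invariant* if its entry at $((u,a),(v,b))$ depends only on $a$, $b$ and the colour of $(u,v)$. The case $q=1$ covers matrices indexed by $V$. By (1) and (2), the invariant matrices form an algebra that contains $I$ and is closed under transposition. By (3), copying entries colour by colour to a $C^3$-equivalent structure preserves products, transposes and traces.

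## 2.3 Definable inapproximability

Atserias and Dawar [2, Sec. 3] show that $\Omega(n)$ variables are needed to separate satisfiable 3XOR instances from those of value below $s$, for every fixed $s>1/2$. They prove the same for 3SAT and $s>7/8$.

Such bounds are transferred by *FPC-interpretations*, the reductions whose output is defined from the input by FPC formulas. We need only the following property (cf. [2, Lemma 1]). For every FPC-interpretation $\Theta$ there is a constant $a$ such that, on structures with at least two elements, $|\Theta(\mathbb A)|\le|\mathbb A|^a$, and $\mathbb A\equiv_{C^{ak}}\mathbb B$ implies $\Theta(\mathbb A)\equiv_{C^k}\Theta(\mathbb B)$.

# 3 Approximating small-set expansion in counting logic

A good solution in one structure cannot be copied to an equivalent structure, because it need not respect colours. Its covariance matrix, averaged over colours, can be copied. We show that after a few elements are marked, the square root of this matrix has almost sparse columns. These columns can then be rounded to a solution in the second structure.

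## 3.1 Marking elements

Fix $0<\eta\le1/3$. Call a colour *dominant* if it accounts for more than a $1-\eta$ fraction of the pairs between its two classes. Define
$$T(w)=\{u: \text{the colour of }(u,w)\text{ is not dominant}\}.$$
By biregularity, a class $C$ either lies inside $T(w)$, or has more than $(1-\eta)|C|$ elements outside $T(w)$. In the second case, all of those elements form the same colour with $w$. The size of $T(w)$ depends only on the class of $w$, and is the same in any $C^3$-equivalent structure.

The next lemma is a variant of the individualization arguments of Zemlyachenko [22] and Babai [3].

**Lemma 3.1.1.** *For every $m>0$ and every structure with $n$ elements, we can mark at most $n\ln n/(\eta m)$ elements so that $|T(w)|\le m$ for all $w$.*

*Proof.* Let $C(u)$ be the class of $u$, and consider the potential $\sum_u\ln|C(u)|$, which lies in $[0,n\ln n]$. If some $w$ has $|T(w)|>m$, mark it. The new class of $u$ determines the old colour of $(u,w)$. So no class grows, and the class of each $u\in T(w)$ shrinks to at most $1-\eta$ times its size. The potential falls by more than $\eta m$. Repeat until no such $w$ remains. ∎

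## 3.2 The invariant square root

Call a vector in $\mathbb R^{V\times[q]}$ *balanced* if it sums to zero on $C\times\{a\}$ for every class $C$ and label $a$. For a matrix $Y$, let $Y_{uw}$ denote its $q\times q$ block at $(u,w)$.

**Lemma 3.2.1.** *Let $z$ be balanced. Let $K_{uv}(a,b)$ be the average of $z(u',a)z(v',b)$ over all pairs $(u',v')$ with the colour of $(u,v)$. Then $K=Y^2$ for a symmetric invariant matrix $Y$ such that:*

1. *$\operatorname{tr}(YMY)=z^\top Mz$ for every invariant $M$;*
2. *every column of $Y$ is balanced;*
3. *for every $u$, $\ \sum_{w:\,u\notin T(w)}\|Y_{uw}\|_F^2\le\eta\sum_w\|Y_{uw}\|_F^2$.*

*Proof.* The matrix $K$ is symmetric, and it is the orthogonal projection of $zz^\top$ onto the invariant matrices. Hence $\operatorname{tr}(KM)=z^\top Mz$ for every invariant $M$.

Let $M$ be the projection onto the negative eigenspaces of $K$. It is a polynomial in $K$, so it is invariant, and $\operatorname{tr}(KM)=z^\top Mz\ge0$. Thus $K\succeq0$. Its square root $Y$ is also a polynomial in $K$, and (1) follows.

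If $h$ is the indicator of $C\times\{a\}$, then $hh^\top$ is invariant. By (1), $\|Yh\|^2=(z^\top h)^2=0$, which proves (2).

For (3), fix a column $(w,b)$, a label $a$, and a class $C\not\subseteq T(w)$. On $(C\setminus T(w))\times\{a\}$ the column takes a single value $y$. Let $\Sigma$ be the sum of its squares on $(C\cap T(w))\times\{a\}$. By (2) and Cauchy–Schwarz,
$$|C\setminus T(w)|\,y^2\le\frac{|C\cap T(w)|}{|C\setminus T(w)|}\,\Sigma\le\frac{\eta}{1-\eta}\,\Sigma .$$
So at most an $\eta$ fraction of the sum of squares on $C\times\{a\}$ lies outside $T(w)$. This is also true, trivially, when $C\subseteq T(w)$. Summing over $w,a,b$ proves (3) on average over $u\in C$. Both sides of (3) are constant on $C$, so it holds for every $u$. ∎

## 3.3 Transferring a non-expanding set

Let $G\equiv_{C^k}H$ be regular graphs on $n$ vertices. Let $S\subseteq V(G)$ have $|S|=\delta n$ and $\Phi(S)\le\varepsilon$, and assume that $k\ge\delta^{-1}\ln n+3$.

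**Lemma 3.3.1.** *There is a finite family of real functions $h_i$ on $V(H)$, each supported on at most $4\delta n$ vertices, such that*
$$\sum_ih_i(u)^2\le2\ \text{ for all }u,\qquad\sum_i\|h_i\|^2\ge\frac{\delta n}2,\qquad\sum_i\mathcal E(h_i)\le4\varepsilon\delta n.$$

*Proof.* Apply Lemma 3.1.1 to $G$ with $\eta=1/3$ and $m=4\delta n$. This uses at most $k-3$ marks, so we can mark $H$ to be $C^3$-equivalent to the marked $G$.

Let $g(u)$ be the fraction of the class of $u$ that lies in $S$, and put $z=1_S-g$. The matrix $A$ maps class-constant functions to class-constant functions. Therefore
$$\mathcal E(x+y)=\mathcal E(x)+\mathcal E(y)\quad\text{if $x$ is class-constant and $y$ is balanced.}\tag{3.1}$$
In particular, $\mathcal E(g)+\mathcal E(z)\le\varepsilon\delta n$.

Apply Lemma 3.2.1 to $z$ with $q=1$, and copy $g$ and $Y$ to $H$. Copying preserves $\sum_ug(u)=\delta n$ and $\mathcal E(g)$. From now on we work in $H$. The columns $y_w$ of $Y$ are balanced and satisfy
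$$\sum_w\mathcal E(y_w)=\mathcal E(z),\qquad\sum_wy_w(u)^2=g(u)(1-g(u)).\tag{3.2}$$

We make each column sparse by subtracting a trimmed mean. For a class $C$, let $Q_{w,C}:[0,1]\to\mathbb R$ be the quantile function of $y_w$ on $C$. Let $b_w$ be the class-constant function with value
$$b_w(C)=3\int_{1/3}^{2/3}Q_{w,C}(\theta)\,d\theta,$$
and put $h_w=y_w-b_w$. If $C\not\subseteq T(w)$, then $y_w$ takes one value on $C\setminus T(w)$, which is more than two thirds of $C$. That value is then $b_w(C)$. So $h_w$ is supported on $T(w)$.

For classes $C$ and $C'$, Jensen's inequality gives
$$(b_w(C)-b_w(C'))^2\le3\int_0^1(Q_{w,C}-Q_{w,C'})^2 .$$
The integral is the least mean squared difference over all couplings of the two distributions of values. By biregularity, a random edge between $C$ and $C'$ gives one such coupling. Summing over edges, we get $\mathcal E(b_w)\le3\mathcal E(y_w)$. By (3.1), $\mathcal E(h_w)\le4\mathcal E(y_w)$.

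Similarly, $b_w(C)^2$ is at most three times the average of $y_w^2$ on $C$. Since $y_w$ is balanced, the average of $h_w^2$ on $C$ is between one and four times that of $y_w^2$. The number $b_w(C)$ depends only on $C$ and the class of $w$, so the matrix $(h_w(u))$ is invariant. Hence $\sum_wh_w(u)^2$ is class-constant, and (3.2) gives
$$g(u)(1-g(u))\le\sum_wh_w(u)^2\le4g(u)(1-g(u))\le1.$$

Finally, add the function $h_0=(g-\frac14)_+$ to the family. Its support has at most $4\delta n$ vertices, $\mathcal E(h_0)\le\mathcal E(g)$, and $g^2-g/2\le h_0^2\le1$. Thus $g(u)/2\le\sum_ih_i(u)^2\le2$ for all $u$, and the total energy is at most $\mathcal E(g)+4\mathcal E(z)\le4\varepsilon\delta n$. ∎

A sweep over level sets, as in Cheeger's inequality, now gives the main result of this section.

**Theorem 3.3.2.** *Let $G\equiv_{C^k}H$ be regular graphs on $n$ vertices, where $k\ge\delta^{-1}\ln n+3$. If $G$ has a set of $\delta n$ vertices with $\Phi\le\varepsilon$, then $H$ has a set $U$ with*
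$$\delta n/8\le|U|\le5\delta n\qquad\text{and}\qquad\Phi(U)\le8\sqrt\varepsilon.$$
*Consequently, for $\varepsilon\le1/256$ and every $\delta$, the problem $\mathsf{SSE}_{\varepsilon,\delta}$ is separated by $\lceil\delta^{-1}\ln n\rceil+3$ variables.*

*Proof.* Take the family of Lemma 3.3.1. Put $\mu=\sum_i\|h_i\|^2$, so that the total energy is at most $8\varepsilon\mu$. Let $L_{i,\theta}=\{u:h_i(u)^2>\theta\}$. By Cauchy–Schwarz,
$$\sum_i\int_0^\infty\partial(L_{i,\theta})\,d\theta=\tfrac12\sum_i\sum_{u,v}A(u,v)\,|h_i(u)^2-h_i(v)^2|\le\sqrt{8\varepsilon\mu\cdot2\mu}=4\sqrt\varepsilon\,\mu.$$
For any set $U$ with $|U|<\delta n/8$, we have $|U|<\mu/4$, and so
$$\sum_i\int_0^\infty|L_{i,\theta}\setminus U|\,d\theta\ge\mu-2|U|\ge\mu/2.$$
Hence some level set $L\not\subseteq U$ has $\partial(L)\le8\sqrt\varepsilon\,|L\setminus U|$.

Start with $U=\emptyset$ and add such sets until $|U|\ge\delta n/8$. Each has at most $4\delta n$ vertices, and $\partial$ is subadditive. This proves the first claim.

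Now let $\varepsilon\le1/256$, so that $\sum_{u,v\in U}A(u,v)\ge|U|/2$. We adjust $U$ to have exactly $\delta n$ vertices. Note that $\delta n\ge2$, because a single vertex has $\Phi=1$.

- If $|U|\le\delta n$, any superset of size $\delta n$ has internal weight at least $\delta n/16$.
- If $|U|>\delta n$, a random subset of size $\delta n$ has expected internal weight at least $\frac{\delta n(\delta n-1)}{2(|U|-1)}\ge\delta n/20$.

In both cases $H$ has a set of $\delta n$ vertices with $\Phi\le19/20$. So $H$ is not a no-instance. ∎

**Corollary 3.3.3.** *Fix $\varepsilon\le1/256$ and $\delta>0$. Every gap problem that reduces to $\mathsf{SSE}_{\varepsilon,\delta}$ by an FPC-interpretation is separated by $O(\log n)$ variables. In particular, there is no such reduction from 3SAT or 3XOR, or from their gap versions in Section 2.3.*

*Proof.* On inputs of size $n$ the interpretation produces graphs with at most $n^a$ vertices. These are separated by $O(\log n)$ variables, and pulling back multiplies this number by $a$. ∎

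# 4 Results on two-prover games

The exponent $1/2$ comes from balancing two ways of labelling a game. Suppose that each label is compatible with about $d$ labels across a constraint. A random labelling then satisfies about a $d/q$ fraction of the constraints. On the other hand, in any solution the labels of adjacent vertices are correlated. We use this correlation to cut the game into small satisfiable pieces while keeping about a $1/d$ fraction of the constraints. One of the two fractions is at least $q^{-1/2}$.

## 4.1 Rounding correlated labels

*Local data* for a game consist of a distribution $p_u$ on $[q]$ for each vertex, and, for each constraint $e=(u,v,R)$, a distribution $P_e$ on $[q]^2$ with marginals $p_u$ and $p_v$. Put
$$c_e=P_e(R),\qquad r_e=(p_u\times p_v)(R),\qquad\bar c=\mathbb E_e\,c_e,\qquad\bar r=\mathbb E_e\,r_e.$$
Labelling the vertices independently from the $p_u$ shows that $\mathrm{val}\ge\bar r$.

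For $Q\subseteq R$, define
$$\mathrm{adv}_e(Q)=\big(P_e(Q)-(p_u\times p_v)(Q)\big)_+,\qquad\mathrm{wt}_e(Q)=\sum_{(a,b)\in Q}\big(p_u(a)+p_v(b)\big).$$
With the convention $0/0=0$, we measure correlation by
$$\lambda_e=\max_{Q\subseteq R}\frac{\mathrm{adv}_e(Q)^2}{\mathrm{wt}_e(Q)},\qquad\Gamma=\mathbb E_e\,c_e\lambda_e.$$

**Lemma 4.1.1.** *For all local data, $\bar r+\Gamma/2\ge\bar c^{\,2}/(6\sqrt q)$. If the game is $d$-to-$d$, then also $\Gamma\ge(\bar c-\bar r)_+^3/(2d)$.*

*Proof.* By convexity, it suffices to prove both inequalities for a single constraint.

The first is clear if $r_e\ge c_e/4$. Otherwise, let $Q$ consist of the pairs in $R$ for which $p_u(a)$ and $p_v(b)$ are both at least $c_e/(8q)$. Then $P_e(Q)\ge3c_e/4$, so $\mathrm{adv}_e(Q)\ge c_e/2$ and $r_e>0$. On $Q$ we have
$$p_u(a)+p_v(b)\le\frac{16q}{c_e}\,p_u(a)p_v(b),$$
so $\mathrm{wt}_e(Q)\le16qr_e/c_e$. Therefore
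$$r_e+\frac{c_e\lambda_e}2\ge r_e+\frac{c_e^4}{128\,q\,r_e}\ge\frac{c_e^2}{\sqrt{32q}}\ge\frac{c_e^2}{6\sqrt q}.$$

For the second inequality take $Q=R$, which has $\mathrm{wt}_e(R)\le2d$. ∎

For $f\in\mathbb R^{V\times[q]}$, write $f(u)\in\mathbb R^q$ for its block at $u$. Call a finite family $(f_i)$ *admissible* if
$$\sum_if_i(u)f_i(u)^\top\preceq\operatorname{diag}(p_u)\quad\text{for every }u.$$
Its *overlap* on $e=(u,v,R)$ is $o_e=\sum_i\min(\|f_i(u)\|^2,\|f_i(v)\|^2)$.

The next inequality is in the spirit of the Nussbaum–Szkoła bound in quantum hypothesis testing [14]. It uses the whole matrix inequality above, and this is what yields an overlap of order $1/d$. Using only the trace would give $1/d^2$.

**Lemma 4.1.2.** *For every admissible family, every constraint $e=(u,v,R)$ and every $Q\subseteq R$,*
$$\sum_i\Big|\sum_{(a,b)\in Q}f_i(u,a)f_i(v,b)\Big|\le\sqrt{o_e\,\mathrm{wt}_e(Q)}.$$

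*Proof.* Let $J=\{i:\|f_i(u)\|\le\|f_i(v)\|\}$ and $Q(a)=\{b:(a,b)\in Q\}$. Testing admissibility at $v$ against the indicator of $Q(a)$ gives
$$\sum_i\Big(\sum_{b\in Q(a)}f_i(v,b)\Big)^2\le p_v(Q(a)).$$
By Cauchy–Schwarz over the pairs $(i,a)$, the terms with $i\in J$ contribute at most
$$\Big(\sum_{i\in J}\|f_i(u)\|^2\Big)^{1/2}\Big(\sum_{(a,b)\in Q}p_v(b)\Big)^{1/2}.$$
Symmetrically, the other terms contribute at most
$$\Big(\sum_{i\notin J}\|f_i(v)\|^2\Big)^{1/2}\Big(\sum_{(a,b)\in Q}p_u(a)\Big)^{1/2}.$$
Add the two bounds and apply Cauchy–Schwarz once more. ∎

Overlap is converted into a labelling by correlated sampling [12].

**Lemma 4.1.3.** *Let $D_i:V\to[0,1]$ be finitely many functions with $\sum_iD_i(u)\le1$ for all $u$. Let $X^i$ be a random labelling of the support of $D_i$. Then*
$$\mathrm{val}\ge\tfrac12\,\mathbb E_e\sum_i\min(D_i(u),D_i(v))\Pr[X^i\text{ satisfies }e].$$

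*Proof.* Draw all the $X^i$. Then draw an independent sequence of pairs $(i,\theta)$, with $i$ uniform and $\theta$ uniform in $[0,1]$. Give $u$ the label $X^i_u$ from the first pair with $\theta<D_i(u)$, and an arbitrary label if there is none.

Consider the first pair that labels at least one endpoint of $e$. It has index $i$ and labels both endpoints with probability
$$\frac{\min(D_i(u),D_i(v))}{\sum_j\max(D_j(u),D_j(v))}.$$
The denominator is at most $2$. ∎

## 4.2 An upper bound on the number of variables

Let $\mathbb A\equiv_{C^k}\mathbb B$ be games on $n$ vertices.

**Lemma 4.2.1.** *Let $0<\eta\le1/3$ and $k\ge2\sqrt{n\ln n/\eta}+3$. There are local data for $\mathbb A$ such that*
$$\bar c=\mathrm{val}(\mathbb A),\qquad\mathrm{val}(\mathbb B)\ge\bar r,\qquad\mathrm{val}(\mathbb B)\ge\Gamma/2-\eta.$$

*Proof.* Apply Lemma 3.1.1 to $\mathbb A$ with $m=\sqrt{n\ln n/\eta}$, and mark $\mathbb B$ correspondingly. At most $m$ marks are used, so Duplicator still wins with at least $m+3$ pebbles.

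Fix an optimal labelling $X$ of $\mathbb A$. Let $p_u$ be the distribution of $X$ on the class of $u$. Let $P_{uv}$ be the distribution of $(X_{u'},X_{v'})$ over the pairs with the colour of $(u,v)$. By biregularity, setting $P_e=P_{uv}$ gives local data, and $\bar c=\mathrm{val}(\mathbb A)$. Copying the $p_u$ to $\mathbb B$ class by class gives $\mathrm{val}(\mathbb B)\ge\bar r$.

Apply Lemma 3.2.1 to $z(u,a)=1[X_u=a]-p_u(a)$. Then
$$K_{uv}=P_{uv}-p_up_v^\top,\qquad K_{uu}=\operatorname{diag}(p_u)-p_up_u^\top.$$
The columns $f_{w,b}$ of $Y$ satisfy $\sum_{w,b}f_{w,b}(u)f_{w,b}(v)^\top=K_{uv}$. So they form an admissible family, and Lemma 4.1.2 gives $o_e\ge\lambda_e$.

Let $D_{w,b}(u)$ equal $\|f_{w,b}(u)\|^2$ if $u\in T(w)$, and $0$ otherwise. By Lemma 3.2.1(3), this truncation removes total weight at most $\eta$ at each vertex. Hence
$$\sum_{w,b}\min(D_{w,b}(u),D_{w,b}(v))\ge\lambda_e-2\eta.\tag{4.1}$$
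The number $D_{w,b}(u)$ depends only on $b$ and the colour of $(u,w)$. We can therefore copy these weights to $\mathbb B$, where they still sum to at most $1$ at each vertex.

It remains to label their supports in $\mathbb B$. Let $w\mapsto w'$ be Duplicator's first bijection. For each $w$, let Spoiler pebble $w$ and then all of $T(w)$. Duplicator's replies preserve the colours of pairs. They therefore define an isomorphism $\iota_w$ from the game induced on $T(w)$ onto the game induced on $T(w')$, and it carries $D_{w,b}$ to $D_{w',b}$.

Label $T(w')$ by $X\circ\iota_w^{-1}$ and apply Lemma 4.1.3 in $\mathbb B$. Pulling each term back along $\iota_w$ and using (4.1), we get
$$\mathrm{val}(\mathbb B)\ge\tfrac12\,\mathbb E_e\big[1[X\text{ satisfies }e]\,(\lambda_e-2\eta)\big],$$
where $e$ ranges over the constraints of $\mathbb A$. Since $\lambda_e$ depends only on $R$ and the colour of $(u,v)$, we may replace the indicator by $c_e$. The result is at least $\Gamma/2-\eta$. ∎

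**Theorem 4.2.2.** *Let $\mathbb A\equiv_{C^k}\mathbb B$ be games on $n$ vertices with label set $[q]$, and let $\mathrm{val}(\mathbb A)\ge c>0$.*

1. *If $k\ge10\,c^{-1}q^{1/4}\sqrt{n\ln n}+3$, then $\mathrm{val}(\mathbb B)\ge c^2/(16\sqrt q)$.*
2. *If the games are $d$-to-$d$ and $k\ge12\sqrt{c^{-3}\,d\,n\ln n}+3$, then $\mathrm{val}(\mathbb B)\ge c^3/(8d)$.*

*Proof.* Write $s=\mathrm{val}(\mathbb B)$, and combine Lemmas 4.1.1 and 4.2.1.

For (1), take $\eta=c^2/(24\sqrt q)$. Then $2s+\eta\ge\bar r+\Gamma/2\ge c^2/(6\sqrt q)$, which gives the claim.

For (2), take $\eta=c^3/(32d)$. If $s<c^3/(8d)$, then $\bar r\le c/8$, and so
$$s\ge\frac{(7c/8)^3}{4d}-\frac{c^3}{32d}>\frac{c^3}{8d}.$$
This is a contradiction. ∎

## 4.3 A subexponential algorithm

We now replace the equivalent game $\mathbb A$ by a solution of the Lasserre relaxation. We use the following standard properties (see [4]).

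- A level-$\ell$ solution gives mutually consistent distributions on the labellings of all sets of at most $\ell$ vertices. In particular it gives local data, and its objective value is $\bar c$.
- Its covariance matrix $K$, with blocks $K_{uv}=P_{uv}-p_up_v^\top$, is positive semidefinite.
- Conditioning on the labels of $j\le\ell-2$ vertices gives a level-$(\ell-j)$ solution.
- The optimum is at least $\mathrm{val}$. It can be approximated to any fixed additive error in time $(nq)^{O(\ell)}$.

The square root of $K$ need no longer have sparse columns. We make up for this with a duality argument and an eigenvalue count.

Fix $q\ge2$, $0<c\le1$ and $\kappa\ge2$, and put
$$L=\frac{100\,\kappa\,q^2}{c^2},\qquad\gamma=\frac{\ln\kappa}{2\ln L}.$$
Consider a game of value $s$ with $N$ constraints and no isolated vertices. Let $N_{uv}$ be the number of constraints between $u$ and $v$, in either order, and let $\deg u=\sum_vN_{uv}$. Put
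$$m=\lceil\sqrt N\rceil,\qquad h=50\,q\,\kappa^2N^{1-\gamma}.$$

**Lemma 4.3.1.** *Let $M$ be a symmetric block matrix with at most $q$ rows for each vertex. Suppose that $\|M_{uv}\|\le LN_{uv}/\sqrt{\deg u\,\deg v}$ for all $u,v$, and that every principal submatrix on at most $2m$ vertices has norm at most $1$. Then at most $h$ eigenvalues of $M$ exceed $\kappa$.*

This is a block version of the trace argument of Arora, Barak and Steurer [1]. The proof is in Appendix A.

**Lemma 4.3.2.** *Take a Lasserre solution of level at least $2m$. Let $\xi^2$ be the expectation of $\|K_{uv}\|_F^2$ when $u$ and $v$ are drawn independently in proportion to degree. Then*
$$\Gamma/2\le\kappa^2s+\frac{c^2}{50q}+2q\xi\sqrt h.$$

*Proof.* Discard all coordinates $(u,a)$ with $p_u(a)=0$, on which $K$ vanishes. Let $Q_e$ attain the maximum defining $\lambda_e$, and put $\beta_e=\mathrm{adv}_e(Q_e)/\mathrm{wt}_e(Q_e)\le1$. Define a symmetric matrix $B$ by
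$$f^\top Bf=\sum_ec_e\beta_e\sum_{(a,b)\in Q_e}f(u,a)f(v,b).$$
Then $\operatorname{tr}(BK)=N\Gamma$ and $\|B_{uv}\|\le qN_{uv}$.

Call a vector *sparse* if it is supported on at most $2m$ vertices. Given an admissible family of sparse vectors, apply Lemma 4.1.3 with $D_i(u)=\|f_i(u)\|^2$, drawing each $X^i$ from the Lasserre solution. This gives $\mathbb E_e\,c_eo_e\le2s$. By Lemma 4.1.2 and Cauchy–Schwarz,
$$\sum_i|f_i^\top Bf_i|\le\sum_ec_e\sqrt{\lambda_eo_e}\le N\sqrt{2s\Gamma}.\tag{4.2}$$

We next dualize (4.2). For a block-diagonal matrix $W\succeq0$, let $\varphi(W)$ be the supremum of $\sum_i|f_i^\top Bf_i|$ over finite families of sparse vectors with $\sum_if_i(u)f_i(u)^\top\preceq W_{uu}$ for all $u$. The function $\varphi$ is finite, nonnegative, concave and positively homogeneous.

Take a supergradient $Z_0$ of $\varphi$ at the interior point $\operatorname{diag}(p)$. By homogeneity, $Z_0$ is a block-diagonal matrix with $\varphi(W)\le\operatorname{tr}(Z_0W)$ for all $W$, and with equality at $\operatorname{diag}(p)$. Since $\varphi\ge0$, we have $Z_0\succeq0$. Taking $W_{uu}=f(u)f(u)^\top$ shows that $|f^\top Bf|\le f^\top Z_0f$ for every sparse $f$.

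Let $\Delta$ be the diagonal matrix with entry $\deg u$ at $(u,a)$, and put $Z=Z_0+(q/L)\Delta$. Since $K_{uu}\preceq\operatorname{diag}(p_u)$, inequality (4.2) gives
$$\operatorname{tr}(ZK)\le N\big(\sqrt{2s\Gamma}+2q/L\big).\tag{4.3}$$

The matrix $M=Z^{-1/2}BZ^{-1/2}$ satisfies the hypotheses of Lemma 4.3.1. The matrix $F=\Delta^{-1/2}(B-\kappa Z)\Delta^{-1/2}$ is congruent to $M-\kappa I$, so it has at most $h$ positive eigenvalues. Each of them is at most $\|\Delta^{-1/2}B\Delta^{-1/2}\|\le q$. The positive part of $F$ thus has Frobenius norm at most $q\sqrt h$. As $K\succeq0$,
$$N\Gamma-\kappa\operatorname{tr}(ZK)=\operatorname{tr}\big(F\,\Delta^{1/2}K\Delta^{1/2}\big)\le q\sqrt h\,\big\|\Delta^{1/2}K\Delta^{1/2}\big\|_F=2Nq\xi\sqrt h.$$
Substitute (4.3), and use $\kappa\sqrt{2s\Gamma}\le\Gamma/2+\kappa^2s$ and $2\kappa q/L=c^2/(50q)$. ∎

To make $\xi$ small we condition on random vertices, as in [4, 17].

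**Theorem 4.3.3.** *Fix $q\ge2$, $0<c\le1$ and $\kappa\ge2$, and let $\gamma$ be as above. There is a deterministic algorithm that, on games with label set $[q]$ and $N$ constraints, distinguishes*
$$\mathrm{val}\ge c\qquad\text{from}\qquad\mathrm{val}<\frac{c^2}{16\,\kappa^2\sqrt q}$$
*in time $\exp(O(N^{1-\gamma}\log N))$.*

*Proof.* Choose an integer $t=O(h)$ with $2q\sqrt{2h\ln q/t}\le c^2/(50q)$. The algorithm approximates the Lasserre optimum at level $t+2m=O(N^{1-\gamma})$. It accepts if the optimum is at least $c$, and rejects if it is below $0.99c$. It suffices to show that a solution of value at least $0.99c$ forces $s\ge c^2/(16\kappa^2\sqrt q)$.

Draw $u,w_1,\dots,w_t$ independently in proportion to degree. By the chain rule for mutual information,
$$\sum_{j=0}^{t-1}I(X_u;X_{w_{j+1}}\mid X_{w_1},\dots,X_{w_j})\le\ln q.$$
So for some $j<t$, the $j$th term has expectation at most $\ln q/t$. Condition the solution on random labels for $w_1,\dots,w_j$. By Pinsker's inequality, the conditioned solution has $\mathbb E\,\xi^2\le2\ln q/t$. It also has $\mathbb E\,\bar c\ge0.99c$.

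For each outcome of the conditioning we have $\bar r\le s$. Lemmas 4.1.1 and 4.3.2 therefore give
$$\frac{\bar c^{\,2}}{6\sqrt q}\le(1+\kappa^2)s+\frac{c^2}{50q}+2q\xi\sqrt h.$$
Taking expectations and using Jensen's inequality, we obtain
$$\tfrac54\kappa^2s\ge\frac{(0.99c)^2}{6\sqrt q}-\frac{c^2}{25q}\ge\frac{c^2}{10\sqrt q}.$$
This implies the required bound. ∎

With $c=1$ and $\kappa=2$, the soundness is $1/(64\sqrt q)$ and $\gamma=\Omega(1/\log q)$. With $c$ fixed and $\kappa=q^{\epsilon/2}$ for a fixed $0<\epsilon\le1/2$, the soundness is $c^2q^{-1/2-\epsilon}/16$, and $\gamma\ge\epsilon/10$ once $q$ is large.

Suppose that a polynomial time reduction mapped 3SAT formulas of size $n$ to instances of one of these gap problems with $n^{1+o(1)}$ constraints. Then 3SAT could be solved in time $\exp(n^{1-\gamma+o(1)})$. This is the consequence stated in the introduction.

## 4.4 A matching linear lower bound

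We use the subspace construction of Tucker-Foltz [20, Sec. 4.4], which he analyses for a fixed number of pebbles. We start from a random regular graph and give Duplicator a different strategy, which survives linearly many pebbles.

Let $4\le d<q$ be powers of two, and let $F$ be the $\mathbb F_2$-vector space with $q$ elements, with its standard bilinear form. Fix $0<\zeta<1$, and choose $r$ so that
$$q\,r\,(d-1)^{r-1}d^{-r}\le\zeta.$$
There is an $\alpha>0$ such that, for all large $\nu$, some $d$-regular graph on $\nu$ vertices has the following two properties.

1. Its girth is greater than $r$.
2. Every subgraph with at most $\alpha\nu$ edges has at most $1+\frac1{6r}$ times as many edges as vertices.

Indeed, a random $d$-regular graph satisfies (1) with probability bounded away from zero [5], and (2) with probability tending to one [11, Theorem 4.16].

Give each edge $e$ an independent uniformly random subspace $Z_e\subseteq F$ with $d$ elements. A fixed nonzero vector is orthogonal to $Z_e$ with probability at most $1/d$. So the subspaces along a given path with $r$ edges fail to span $F$ with probability at most $qd^{-r}$.

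Delete every edge that lies on such a path. Each edge lies on at most $r(d-1)^{r-1}$ paths with $r$ edges, so we can fix the subspaces in such a way that at most a $\zeta$ fraction of the edges is deleted. Call the remaining graph $H$, and orient its edges arbitrarily.

For $b\in F^{E(H)}$, let $I_b$ be the $d$-to-$d$ game with label set $F$ and constraints
$$x_u+x_v\in b_e+Z_e\qquad(e=uv\in E(H)).$$
Its *label-lifted instance* $\mathcal G(I_b)$ has vertex set $V(H)\times F$ and constraints
$$x_{(u,g)}+x_{(v,g')}\in g+g'+b_e+Z_e\qquad(e=uv\in E(H),\ \ g,g'\in F).$$
The labelling $x_{(v,g)}=g$ satisfies all of $\mathcal G(I_0)$.

**Lemma 4.4.1.** *Suppose that $\tau>0$ satisfies $q\,\big(\mathrm e\,d^2/(2q\tau)\big)^\tau<1$. Then for some $b$,*
$$\mathrm{val}(\mathcal G(I_b))<\frac{2\tau}{(1-\zeta)d}.$$

*Proof.* Choose $b$ uniformly. A fixed labelling satisfies each constraint of $I_b$ independently with probability $d/q$, and there are at most $d\nu/2$ constraints. By the Chernoff bound, it satisfies at least $\tau\nu$ of them with probability at most $(\mathrm e\,d^2/(2q\tau))^{\tau\nu}$.

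There are $q^\nu$ labellings, so for some $b$ none of them does. Since $H$ has at least $(1-\zeta)d\nu/2$ edges, $I_b$ obeys the stated bound.

Finally, $\mathrm{val}(\mathcal G(I_b))\le\mathrm{val}(I_b)$. Given a labelling of the lift, choose independent uniform $g_v\in F$ and put $x_v=x_{(v,g_v)}+g_v$. In expectation this satisfies the same fraction of constraints. ∎

**Lemma 4.4.2.** *For all large $\nu$ and every $b$, we have $\mathcal G(I_0)\equiv_{C^k}\mathcal G(I_b)$ with $k=\lfloor\alpha\nu/(8r)\rfloor$.*

Duplicator maintains a shift on the pebbled vertices that respects every short linear consequence of the constraints. The proof is in Appendix B.

**Theorem 4.4.3.** *In each of the following cases there is an $\alpha'>0$ such that, for infinitely many $n$, a satisfiable game on $n$ vertices is $C^{\lfloor\alpha'n\rfloor}$-equivalent to a game of value less than $s$.*

1. *The label set has size $q$, where $q\ge16$ is a power of two, and $s=8\sqrt{(\log_2q)/q}$.*
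2. *The games are $d$-to-$d$, where $d\ge4$ is a power of two, $s>2/d$ is fixed, and the label set has a size depending only on $d$ and $s$.*

*Proof.* The lifted games have $n=q\nu$ vertices, so Lemma 4.4.2 gives the equivalence. It remains to choose parameters in Lemma 4.4.1.

For (1), put $\tau=\log_2q$ and $\zeta=1/10$. Let $d$ be the largest power of two with $d^2\le q\tau/3$. Then $4\le d<q$ and $\mathrm e\,d^2/(2q\tau)<1/2$, so the lemma applies. Since $d\ge\frac12\sqrt{q\tau/3}$, the value is less than $8\sqrt{\tau/q}$.

For (2), choose $\zeta$ with $2(1+\zeta)/((1-\zeta)d)\le s$, and put $\tau=1+\zeta$. Since $\tau>1$, the hypothesis of the lemma holds for all large $q$. ∎

Splitting each constraint in case (2) into its $d$ permutations divides both values by $d$ and preserves the equivalence. So for unique games with $c=1/d$, on a large enough fixed label set, $\mathsf{Gap}_{c,s}$ needs $\Omega(n)$ variables when $s>2c^2$. By Theorem 4.2.2, it needs only $O(\sqrt{n\log n})$ variables when $s\le c^3/8$.

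# 5 Conclusion

Earlier work suggests that inapproximability in counting logic closely follows NP-hardness. Counting the variables reveals distinctions that polynomial time reductions hide. Two-prover games need linearly many variables down to soundness about $q^{-1/2}$, and far fewer below it. Small-set expansion needs only logarithmically many, so a proof of the Small-Set Expansion Hypothesis by reduction from 3SAT must contain a step that is not an FPC-interpretation. This does not refute the hypothesis, because Theorem 3.3.2 compares two graphs without deciding which case they are in.

Three questions remain open. We do not know whether a constant number of variables separates $\mathsf{SSE}_{\varepsilon,\delta}$. We do not know whether the bound $O(\sqrt{n\log n})$ is close to tight just below the transition. Finally, for unique games of small completeness $c$, we have placed the transition only between soundness of order $c^3$ and of order $c^2$.

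# Appendix

## A Proof of Lemma 4.3.1 (few large eigenvalues)

Define $|f|_1=\sum_u\sqrt{\deg u}\,\|f(u)\|$. The bound on the blocks of $M$ gives $\|M\|\le L$ and $|Mf|_1\le L|f|_1$.

The *head* of a vector $f$ is its restriction to $m$ vertices with the largest $\|f(u)\|$, or all of $f$ if there are fewer vertices. Every other block has norm at most $|f|_1/m$. So $f$ differs from its head by a vector of norm at most $|f|_1/\sqrt m$.

Let $f_0$ be the head of $f$, and let $g_0$ be the head of $Mf_0$. Together they involve at most $2m$ vertices, so $\|g_0\|\le\|f_0\|\le\|f\|$. Hence
$$\|Mf\|\le\|g_0\|+\|Mf_0-g_0\|+\|M(f-f_0)\|\le\|f\|+\frac{2L|f|_1}{\sqrt m}.$$

Put $j=\lfloor\ln N/(4\ln L)\rfloor$, so that $L^j\le\sqrt m$. Let $x$ be a standard basis vector at the vertex $u$, for which $|x|_1=\sqrt{\deg u}$. Applying the last inequality $j$ times gives
$$\|M^jx\|\le1+2(L+\dots+L^j)\sqrt{\deg u/m}\le5\sqrt{\deg u}.$$
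Summing squares over all basis vectors, we get $\operatorname{tr}M^{2j}\le50qN$. Each eigenvalue above $\kappa$ contributes at least $\kappa^{2j}\ge\kappa^{-2}N^\gamma$ to this trace, and no eigenvalue contributes negatively. So there are at most $50q\kappa^2N^{1-\gamma}=h$ of them. ∎

## B Proof of Lemma 4.4.2 (Duplicator's strategy)

The argument follows the treatment of expanding linear systems in [2, 18].

A *combination* is a family $y=(y_e)_{e\in E(H)}$ with $y_e\in Z_e^\perp$. Its size $|y|$ is the number of edges with $y_e\ne0$. Its *boundary* is the function $\partial y(v)=\sum_{e\ni v}y_e$. We first show that
$$|y|\le\alpha\nu\quad\Longrightarrow\quad|y|\le4r\,|\operatorname{supp}\partial y|.\tag{B.1}$$

Let $J$ be the subgraph formed by the edges with $y_e\ne0$, and put $t=|\operatorname{supp}\partial y|$. Degrees below are taken in $J$. Call a vertex of $J$ *inner* if it has degree $2$ and $\partial y$ vanishes there. The two edges at an inner vertex carry the same vector.

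A trail in $J$ whose interior vertices are all inner therefore carries a single nonzero vector. Such a trail has fewer than $r$ edges. Otherwise, by the girth condition, $r$ consecutive edges would form a path whose subspaces are all orthogonal to that vector, and those edges were deleted. In particular, no cycle consists of inner vertices alone. So $J$ splits into trails with fewer than $r$ edges whose ends are non-inner vertices.

By property (2) of the base graph, $\sum_{v\in V(J)}(\deg v-2)\le|y|/(3r)$. Inner vertices contribute zero to this sum. A vertex of degree at least $3$ satisfies $\deg v\le3(\deg v-2)$. Every other non-inner vertex lies in $\operatorname{supp}\partial y$ and satisfies $\deg v\le3(\deg v-2)+4$.

The degrees of the non-inner vertices thus sum to at most $|y|/r+4t$. The number of trails is half of that sum. Hence $|y|\le|y|/2+2rt$, which proves (B.1).

For a set $W$ of at most $k$ vertices of $H$, define
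$$\mathcal Y(W)=\{y:\ |y|\le\alpha\nu/2,\ \operatorname{supp}\partial y\subseteq W\}.$$
The sum of two members has size at most $\alpha\nu$. By (B.1), its size is then at most $4rk\le\alpha\nu/2$. So $\mathcal Y(W)$ is a vector space. By (B.1) again, $\partial$ is injective on it.

Call a map $g^*:W\to F$ *safe* if
$$\sum_{v\in W}\langle\partial y(v),g^*(v)\rangle=\sum_e\langle y_e,b_e\rangle\qquad\text{for all }y\in\mathcal Y(W).$$
The empty map is safe, because $\mathcal Y(\emptyset)=\{0\}$. Restrictions of safe maps are safe.

A safe map on $W$ also extends to a safe map on any $W'\supseteq W$ with $|W'|\le k$. To see this, view $g^*$ as a linear functional on $F^W\subseteq F^{W'}$. The rule $\partial y\mapsto\sum_e\langle y_e,b_e\rangle$ defines a linear functional on $\partial\mathcal Y(W')$. The two functionals agree on the intersection of their domains, which is $\partial\mathcal Y(W)$. Any common extension to $F^{W'}$ is the required safe map.

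Duplicator maintains a safe map $g^*$ on the vertices of $H$ lying under pebbles, such that each pebbled $(v,g)$ is matched with $(v,g+g^*(v))$. When Spoiler lifts a pair, Duplicator restricts $g^*$ to the remaining set $W$. For each vertex $v$ separately, she chooses a safe extension to $W\cup\{v\}$, and shifts all of $\{v\}\times F$ by its value at $v$. These shifts form a bijection, and the invariant holds whichever element Spoiler pebbles.

Finally, let $e=uv$ be an edge with both ends under pebbles. Applying safety to the combinations supported on $e$ gives $g^*(u)+g^*(v)\in b_e+Z_e$. So the constraint between $(u,g)$ and $(v,g')$ in $\mathcal G(I_0)$ is the same relation as the constraint between their images in $\mathcal G(I_b)$. Pairs that do not lie over an edge carry no constraint in either game. The pebbles therefore always define a partial isomorphism, and Duplicator wins. ∎
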